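# Minimax Regret of Risk-Aware Linear Bandits, with an Application to Smart Order Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandits under the mean-variance criterion, with $K$ actions in $\mathbb R^d$ and horizon $T$. Ji, Xu and Zhu proved a regret bound of $\tilde O(dT^{2/3})$. We show that the minimax regret is, up to constant factors,
$$\min\Big\{T,\ \sqrt{DT}+(\Gamma^2D)^{1/3}T^{2/3}\Big\},\qquad D\asymp d\min\{d,\log(eK/d)\},$$
where $\Gamma$ is the spread of the expected rewards. The rate is never worse than $d^{2/3}T^{2/3}$, and it equals $d^{1/3}T^{2/3}$ when $K=O(d)$, $T\ge d$ and $\Gamma$ is constant. Our algorithm attains it without knowing $\Gamma$. On a fixed instance with a unique best action, the same algorithm has regret $O(D+d\log T)$, in place of $O(d^3\log d\log^3T)$. For routing an order across $N$ venues, we determine the minimax regret to be $\tilde\Theta(N^{1/3}T^{2/3})$, whatever the size of the order.

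## 1. Introduction

A trader who repeatedly splits an order across venues cares about both the average proceeds and their fluctuation over time. Ji, Xu and Zhu (2022) modeled this as a bandit in which the mean and the variance of a reward are linear in the action. Their algorithm RISE has regret $\tilde O(dT^{2/3})$, and their algorithm RISE++ has a polylogarithmic instance-dependent regret. The exponent of $T$ is known to be optimal. The dependence on the size of the problem has remained open, and two obstacles stand in the way.

- **Challenge 1. Exploration has an unknown price.** Alternating between actions with different means adds variance, even if the actions are equally good. The right time to stop exploring therefore depends on a spread that must itself be learned.
- **Challenge 2. Exploration at a fixed mean is cheap.** Hiding the best action does not force $T^{2/3}$ regret. A lower bound has to show that an adaptive learner cannot even decide whether a group of actions contains a good one.

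Our contributions are as follows.

- **One algorithm for both regimes.** The Spread-Aware Elimination-then-Commit (SPEC) algorithm improves the guarantees of RISE and RISE++ simultaneously (Theorems 1 and 2).
- **A matching lower bound.** The worst-case bound is tight in $d$, $K$, $T$ and $\Gamma$, with no logarithmic gap (Theorem 3).
- **Smart order routing.** For the routing action set, we reduce the dependence on the number of venues from linear to a cube root, up to a logarithmic factor, and show that this exponent is optimal (Theorem 4).

### 1.1 Related Literature

Sani, Lazaric and Munos (2012) introduced mean-variance regret for $K$ unrelated arms and proved an $O(KT^{2/3})$ bound. Vakili and Zhao (2016) proved lower bounds of $\Omega(T^{2/3})$ in the worst case and $\Omega(\log T)$ for consistent policies. Our Proposition 1 is a variant of their regret identity. For the linear model, we know of no bounds better than those of Ji, Xu and Zhu. Saux and Maillard (2023) and Lin, Wang and Zhou (2022) measure risk one round at a time, so their regret does not charge for moving between means.

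Our algorithm uses three ideas from risk-neutral learning.

- Small exploration sets are the volumetric spanners of Hazan and Karnin (2016). We use the determinant argument of Madan et al. (2019) and Bhaskara, Mahabadi and Vakilian (2023).
- Maiti, Xu and Jamieson (2026) find an $\varepsilon$-best action with $O(d\log(eK/d)/\varepsilon^2)$ samples. They reduce to $d$ candidates and then apply the median elimination of Even-Dar, Mannor and Mansour (2002). Our selection routine is a variant of theirs.
- Letting later phases fail more often goes back to Auer and Ortner (2010). Wang (2026) used this to obtain $O(d\sqrt T)$ regret.

The lower bound adapts the soft-covering argument of Wyner (1975) and Han and Verdú (1993) to a learner who knows the codebook and chooses queries adaptively. We bound mutual information through a logarithmic Sobolev inequality, following Aras et al. (2019). Keskin et al. (2026) use this device for adaptive measurements. A recent preprint (arXiv:2612.11476) concerns optimal-value estimation in linear bandits. We have not examined its statements, and we claim no priority for our risk-neutral by-product, Corollary 1.

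### 1.2 Organization

Section 2 states the model. Section 3 presents and analyzes SPEC, Section 4 proves the lower bound, and Section 5 treats order routing. The remaining proofs are in the Online Companion.

## 2. Problem Formulation

**Notations:** Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The constants $\omega>0$ and $\rho\ge0$ are fixed and known. We write $x\lesssim y$ if $x\le Cy$ for some $C$ that depends only on $\omega$ and $\rho$.

**Setup:** We use the model of Ji, Xu and Zhu. The action set $\mathcal A$ consists of $K$ vectors of norm at most one that span $\mathbb R^d$. Given the past and the action $A_t=a$, the reward is $X_t\sim\mathcal N(\mu_a,\sigma_a^2)$, where
$$\mu_a=\langle\theta,a\rangle,\qquad \sigma_a^2=\omega+\langle\phi,a\rangle,\qquad \|\theta\|\le1,\quad\|\phi\|\le\omega .$$
The parameters $\theta,\phi$ are unknown, and $T$ is known. Let $f(a)=\langle\phi-\rho\theta,a\rangle$ and let $a_*$ minimize $f$. Put
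$$\Delta_a=f(a)-f(a_*),\qquad \Gamma_{a,*}=\mu_a-\mu_{a_*},\qquad \Gamma=\max_{a,b}(\mu_a-\mu_b)\le2,$$
$$L=\min\{d,\lceil\log(eK/d)\rceil\},\qquad D=dL .$$

**Regret:** With $\bar X$ the average reward, the regret of a policy against always playing $a_*$ is
$$\mathcal R(T)=\mathbb E\Big[\sum_{t=1}^T(X_t-\bar X)^2-\rho\sum_{t=1}^TX_t\Big]-\big[(T-1)\sigma_{a_*}^2-\rho T\mu_{a_*}\big].$$

## 3. Spread-Aware Elimination-then-Commit (SPEC) Algorithm

SPEC eliminates actions in phases while it tracks the spread of the surviving means. It commits as soon as the cost of a phase exceeds the loss from stopping at the current accuracy.

### 3.1 The Algorithm

**Additional Notations:** To *probe* an action $a$ is to play it twice, receive $X,X'$, and record
$$Y^\mu=\tfrac12(X+X'),\qquad Y^f=\tfrac12(X-X')^2-\omega-\rho Y^\mu .$$
These are unbiased for $\mu_a$ and $f(a)$. Set
$$\beta(z,m)=\kappa\big(\sqrt{z/m}+z/m\big),\qquad\kappa=4\omega+(1+\rho)\sqrt{2\omega}.$$
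Every nonempty $\mathcal B\subseteq\mathcal A$ has a *spanner* (Section A.2). This is a set $\mathcal S\subseteq\mathcal B$ with $|\mathcal S|\le2d$ such that each $a\in\mathcal B$ equals $\sum_{b\in\mathcal S}w_b(a)b$ for some weights with $\|w(a)\|\le1$.

**Estimate$(\mathcal B,m)$.** Probe each element of a spanner $m$ times. For $g\in\{f,\mu,-\mu\}$, return $\hat g(a)=\sum_bw_b(a)\bar Y^g_b$, where $\bar Y_b^g$ is the average record at $b$.

**Select$(\mathcal B,g,m)$.** Start from $\mathcal B_0=\mathcal B$. For $r=0,\dots,\lceil\log_2d\rceil$, call Estimate$(\mathcal B_r,\lceil2^{r/4}m\rceil)$. Let $\mathcal B_{r+1}$ consist of the $k_r=2^{\lceil\log_2d\rceil-r}$ actions with the smallest $\hat g$, or of all actions if there are fewer. Return the single survivor.

**Algorithm 1 (SPEC).** Let $\mathcal A_0=\mathcal A$. In phase $\ell=0,1,\dots$, put $\varepsilon_\ell=2^{-\ell}$, $m_\ell=L4^\ell$ and $n_\ell=D4^\ell$.

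1. Call Select$(\mathcal A_\ell,g,m_\ell)$ for $g=f,\mu,-\mu$. Denote the outputs by $\hat a_\ell,b_\ell^-,b_\ell^+$.
2. Call Estimate$(\mathcal A_\ell,m_\ell)$ to get $\hat f_\ell$ and $\hat\mu_\ell$. Set $\hat\Gamma_\ell=|\hat\mu_\ell(b_\ell^+)-\hat\mu_\ell(b_\ell^-)|$.
3. If $n_\ell(\varepsilon_\ell+\hat\Gamma_\ell^2)\ge\varepsilon_\ell T$, play $\hat a_\ell$ in all remaining rounds.
4. Otherwise set $\beta_\ell=\beta(\log(T/n_\ell),m_\ell)$ and
$$\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\hat f_\ell(a)\le\hat f_\ell(\hat a_\ell)+2\beta_\ell\}.$$

Every call uses fresh samples. Step 4 is reached only if $n_\ell<T$, so the algorithm commits in some phase $\tau$. In the analysis we let it run past round $T$ if necessary, so that $\tau$ and $\hat a_\tau$ are always defined.

### 3.2 Regret Analysis

We first replace the regret by a nonnegative cost that depends only on the actions:
$$\mathcal C=\sum_{t=1}^T\Delta_{A_t}+\min_{c\in\mathbb R}\sum_{t=1}^T(\mu_{A_t}-c)^2 .$$

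**Proposition 1.** *Every policy satisfies*
$$|\mathcal R(T)-\mathbb E\,\mathcal C|\lesssim1+\Big(\mathbb E\sum_{t\le T}\Gamma_{A_t,*}^2\Big)^{1/2}\le 1+\Gamma\sqrt T .$$

A bound on the largest estimation error would cost $\log K$ rather than $\log(eK/d)$. We therefore control an average of the $2d$ largest errors. For a function $\psi$ on $\mathcal B$, define the norm
$$\|\psi\|_{(d)}=\max_{\mathcal S\subseteq\mathcal B,\ |\mathcal S|\le2d}\Big(\frac1d\sum_{a\in\mathcal S}\psi(a)^2\Big)^{1/2}.$$

**Proposition 2.** *Let $m\ge L$ and $z>0$. The error $e=\hat g-g$ of* Estimate$(\mathcal B,m)$ *satisfies:*

1. *$\Pr(|e(a)|>\beta(z,m))\le2e^{-z}$ and $\mathbb E\,e(a)^2\lesssim1/m$ for each $a$;*
2. *$\mathbb E\|e\|_{(d)}^2\lesssim L/m$;*
3. *$\max_a|e(a)|\le2\beta(z+4\min\{d,\log K\},m)$ with probability at least $1-2e^{-z}$.*

**Proposition 3.** *For $m\ge L$, the output $\hat b$ of* Select$(\mathcal B,g,m)$ *satisfies $\mathbb E(g(\hat b)-\min_{\mathcal B}g)^2\lesssim L/m$. Moreover, for every $\psi\ge0$, the plays made by* Select$(\mathcal B,g,m)$ *or* Estimate$(\mathcal B,m)$ *always satisfy $\sum_t\psi(A_t)\lesssim dm\|\psi\|_{(d)}$.*

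These propositions are proved in Sections A.1–A.3. We now apply them to one phase. Let $\Gamma_\ell$ be the spread of the means on $\mathcal A_\ell$, and write
$$f_\ell^*=\min_{\mathcal A_\ell}f,\qquad\delta_\ell=f(\hat a_\ell)-f_\ell^*,\qquad e_\ell=\hat f_\ell-f .$$
Conditionally on the history at the start of phase $\ell$, the four calls in Steps 1 and 2 have independent outputs. The following statements hold under this conditioning.

- **(P1)** $\mathbb E\delta_\ell^2\lesssim\varepsilon_\ell^2$ and $\mathbb E(\hat\Gamma_\ell-\Gamma_\ell)^2\lesssim\varepsilon_\ell^2$, and $\delta_\ell$ is independent of $\hat\Gamma_\ell$. For the second bound, note that $|\hat\Gamma_\ell-\Gamma_\ell|$ is at most the sum of two selection errors and the estimation errors at $b_\ell^\pm$.
- **(P2)** Given also $\hat a_\ell$, a fixed minimizer of $f$ on $\mathcal A_\ell$ is removed with probability at most $4n_\ell/T$. Indeed, removal forces $|e_\ell|>\beta_\ell$ at that minimizer or at $\hat a_\ell$.
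- **(P3)** If Step 4 is reached, then $\hat a_\ell\in\mathcal A_{\ell+1}$, and every $a\in\mathcal A_{\ell+1}$ satisfies
$$f(a)-f_\ell^*\le\delta_\ell+2\beta_\ell+|e_\ell(\hat a_\ell)|+|e_\ell(a)|.$$

Since $\mathcal R(T)\lesssim T$ always, assume $T\ge D$. Define
$$\bar\varepsilon=\max\{\sqrt{D/T},(\Gamma^2D/T)^{1/3}\}.$$
Summing geometric series gives
$$\sum_{\ell:\,\varepsilon_\ell>\bar\varepsilon}n_\ell(\varepsilon_\ell+\Gamma^2)\lesssim\frac D{\bar\varepsilon}+\frac{D\Gamma^2}{\bar\varepsilon^2}\lesssim\bar\varepsilon T.\tag{1}$$
Because $n_\ell\varepsilon_\ell=\sqrt{Dn_\ell}$, we also have
$$\sum_{\ell:\,n_\ell<T}n_\ell\varepsilon_\ell\big(1+\log(T/n_\ell)\big)\lesssim\sqrt{DT}.\tag{2}$$

Take $c=\mu_{\hat a_\tau}$ in the definition of $\mathcal C$. The action $\hat a_\tau$ belongs to every active set, and phase $\ell$ has $O(n_\ell)$ rounds by Proposition 3. Hence $\mathcal C\lesssim U+V+W$, where
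$$U=\sum_{\ell\le\tau}\ \sum_{t\in\text{phase }\ell}\big(f(A_t)-f_\ell^*\big),\qquad V=T\big(f(\hat a_\tau)-f_0^*\big),\qquad W=\sum_{\ell\le\tau}n_\ell\Gamma_\ell^2 .$$

**The exploration term $U$.** Phase 0 contributes $O(D)$. By (P3) and Proposition 3, phase $\ell+1$ contributes at most a constant times
$$n_\ell\big(\delta_\ell+\beta_\ell+|e_\ell(\hat a_\ell)|+\|e_\ell\|_{(d)}\big).$$
By (P1) and Proposition 2, this has expectation $\lesssim n_\ell\varepsilon_\ell(1+\log(T/n_\ell))$. Thus (2) gives $\mathbb EU\lesssim\sqrt{DT}$.

**The commitment term $V$.** Write
$$V=T\sum_{\ell<\tau}(f_{\ell+1}^*-f_\ell^*)+T\delta_\tau .$$
The $\ell$-th increment is at most $\delta_\ell$, and it vanishes unless the minimizer in (P2) is removed. Its expectation is therefore $\lesssim\varepsilon_\ell n_\ell/T$. By (2), the increments contribute $O(\sqrt{DT})$.

The decision to commit depends only on $\hat\Gamma_\ell$, so (P1) gives $\mathbb E\delta_\tau\lesssim\mathbb E\varepsilon_\tau$. By Step 3,
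$$T\varepsilon_\tau\le T\bar\varepsilon+\sum_{\ell\le\tau:\,\varepsilon_\ell>\bar\varepsilon}n_\ell(\varepsilon_\ell+\hat\Gamma_\ell^2).$$
The conditional mean of $\hat\Gamma_\ell^2$ is $\lesssim\Gamma^2+\varepsilon_\ell^2$. So (1) yields $\mathbb EV\lesssim\bar\varepsilon T$.

**The spread term $W$.** By (1), phase 0 and the phases with $\varepsilon_\ell>\bar\varepsilon$ contribute $O(D+\bar\varepsilon T)$. Any other phase $\ell\le\tau$ follows a phase that did not commit. Therefore
$$n_\ell\Gamma_\ell^2\le4n_{\ell-1}\Gamma_{\ell-1}^2\le8\varepsilon_{\ell-1}T+8n_{\ell-1}(\hat\Gamma_{\ell-1}-\Gamma_{\ell-1})^2 .$$
Since $n_{\ell-1}<T$, (P1) bounds the expected contribution by $O(\varepsilon_\ell T)$. Summing over $\varepsilon_\ell\le\bar\varepsilon$ gives $\mathbb EW\lesssim\bar\varepsilon T$.

Together with Proposition 1, these bounds prove our first theorem.

**Theorem 1.** *For every action set, instance and horizon, SPEC satisfies*
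$$\mathcal R(T)\lesssim\min\Big\{T,\ \sqrt{DT}+(\Gamma^2D)^{1/3}T^{2/3}\Big\}.$$
*In particular, $\mathcal R(T)\lesssim D^{1/3}T^{2/3}\le d^{2/3}T^{2/3}$.*

The same algorithm, with the same tuning, exploits large gaps. The proof is in Section A.4.

**Theorem 2.** *Suppose that $K,T\ge2$ and that $a_*$ is unique. Let*
$$\Delta=\min_{a\ne a_*}\Delta_a,\qquad H=\max_{a\ne a_*}\frac{\Delta_a+\Gamma_{a,*}^2}{\Delta_a^2}.$$
*Then SPEC satisfies*
$$\mathcal R(T)\lesssim(D+d\log T)\min\Big\{\frac{\Delta+\Gamma^2}{\Delta^2},\ H\log T\Big\}.$$

**Remark 1 (Comparison with RISE).** Relative to $\tilde O(dT^{2/3})$, Theorem 1 removes every factor of $\log T$ and gains at least $d^{1/3}$. The gain is nearly $d^{2/3}$ when $K$ is polynomial in $d$. When $\Gamma^2\le\sqrt{D/T}$, the rate improves further to $\sqrt{DT}$.

**Remark 2 (Comparison with RISE++).** The leading term in the bound for RISE++ is $Hd^3\log d\log^3T$. The second option in Theorem 2 is at most $Hd(d+\log T)\log T$. The first grows as $\log T$, which is the order of the lower bound of Vakili and Zhao.

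## 4. A Matching Lower Bound

We construct one safe action and a group of risky actions, and we give the two different means. The variances in the group are governed by a hidden vector. Either this vector points at one risky action, which is then optimal, or it is poorly aligned with all of them.

### 4.1 The Construction

Let $k=d-1$, let $0<\epsilon\le1/2$, and let $u$ lie in the unit ball of $\mathbb R^k$. A *query strategy* chooses $x_1,\dots,x_n$ in that ball, adaptively and possibly at random. After choosing $x_t$, it observes
$$y_t\sim\mathcal N(0,1-\epsilon\langle x_t,u\rangle)\quad\text{(variance feedback)}$$
or, in a second version of the problem,
$$y_t\sim\mathcal N(\epsilon\langle x_t,u\rangle,1)\quad\text{(mean feedback)}.$$
Let $P_u$ be the law of the transcript, including the random seed.

**Proposition 4.** *There is an absolute constant $c_0>0$ with the following property. For all $K\ge d\ge2$, there are unit vectors $v_1,\dots,v_M$ spanning $\mathbb R^k$, with $M\le K-1$, and a distribution $\nu$ on the unit ball, such that:*

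1. *$\nu\big(\max_i\langle v_i,u\rangle>1/4\big)\le1/4$;*
2. *for either feedback, every $\epsilon\le1/2$, and every strategy with $n\le c_0D/\epsilon^2$ queries,*
$$\mathrm{TV}\Big(\frac1M\sum_iP_{v_i},\ \int P_u\,d\nu(u)\Big)\le\frac14 .$$

The strategy may depend on the vectors $v_i$. We handle this in Section A.5 by showing that random vectors approximate $\nu$ uniformly over a class containing most posterior densities of every strategy.

Let $\mathcal A$ consist of the risky actions $(v_i,0)$, the safe action $(0,1)$, and enough further points of their convex hull to make $K$ actions. Each action has the form
$$a=(x,1-q),\qquad q\in[0,1],\quad x\in q\cdot\mathrm{conv}\{v_i\}.$$
Given $\Gamma_0\in[0,2]$, set
$$\gamma=\frac{\omega\Gamma_0}{4(\omega+\rho)},\qquad\varepsilon=\frac14\min\Big\{1,\max\big\{\sqrt{D/T},(\Gamma_0^2D/T)^{1/3}\big\}\Big\},$$
$$\theta=(0,\gamma),\qquad\phi=(-\omega\varepsilon u,\ \rho\gamma-\omega\varepsilon/2).$$
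Then $\|\theta\|\le1/2$, $\|\phi\|\le\omega/\sqrt2$ and $\Gamma\le\Gamma_0$.

### 4.2 Regret Analysis

In this instance $\mu_a=\gamma(1-q)$ and $f(a)=-\omega\varepsilon\big(\langle x,u\rangle+(1-q)/2\big)$. Consequently,
$$\Delta_a\ge\frac{\omega\varepsilon q}4\ \text{ if }\max_i\langle v_i,u\rangle\le\frac14,\qquad\Delta_a\ge\frac{\omega\varepsilon(1-q)}2\ \text{ if }u\in\{v_i\}.\tag{3}$$

One play can be simulated by one query. Put $\omega_a=\omega+(1-q)(\rho\gamma-\omega\varepsilon/2)$, which is at least $\omega/2$ and does not depend on $u$. Query $\omega x/(2\omega_a)$ under variance feedback with $\epsilon=2\varepsilon$, and report the reward $\mu_a+\sqrt{\omega_a}\,y$.

Let $n=\min\{T,\lfloor c_0D/(2\varepsilon)^2\rfloor+1\}$. The choice of $\varepsilon$ ensures that $\varepsilon^2\le D/T$ or $\varepsilon^3\le\Gamma_0^2D/T$. In either case,
$$n(\varepsilon+\gamma^2)\gtrsim\varepsilon T.\tag{4}$$
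Let $E$ be the event that $q_t\ge1/2$ in at least half of the first $n$ rounds. It is determined by the seed and the first $n-1$ observations, so Proposition 4 applies to it.

Suppose that $E$ occurs in the first case of (3). With $\bar q$ the average of $q_1,\dots,q_T$,
$$\mathcal C\ge\frac{\omega\varepsilon}4\sum_tq_t+\gamma^2\sum_t(q_t-\bar q)^2 .$$
If $\bar q\ge1/4$, this is at least $\omega\varepsilon T/16$. Otherwise it is at least $n(\omega\varepsilon/16+\gamma^2/32)$. Thus $\mathcal C\gtrsim\varepsilon T$ by (4). Replacing $q_t$ by $1-q_t$ gives the same conclusion when $E$ fails in the second case of (3).

Consider the probability of the first situation when $u\sim\nu$, and that of the second when $u$ is uniform on $\{v_i\}$. By Proposition 4 they sum to at least $1/2$. So $\mathbb E\,\mathcal C\gtrsim\varepsilon T$ for some $u$.

Finally, $\varepsilon T\gtrsim\sqrt T+\Gamma_0T^{2/3}$. The error in Proposition 1 is therefore $O(T^{-1/6})\cdot\varepsilon T$, and we obtain the following theorem.

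**Theorem 3.** *There is a $T_0$, depending only on $\omega$ and $\rho$, such that for all $K\ge d\ge2$ some set of $K$ actions in $\mathbb R^d$ has the following property. For every $T\ge T_0$, every $\Gamma_0\in[0,2]$ and every policy, there is an instance with $\Gamma\le\Gamma_0$ on which*
$$\mathcal R(T)\gtrsim\min\Big\{T,\ \sqrt{DT}+(\Gamma_0^2D)^{1/3}T^{2/3}\Big\}.$$

The policy may know $\Gamma_0$. Theorems 1 and 3 thus show that adapting to the spread costs only a constant factor. The same arguments cover ordinary linear bandits.

**Corollary 1.** *Let $K\ge d\ge2$, and let the rewards be $\mathcal N(\langle\theta,a\rangle,1)$ with $\|\theta\|\le1$. The minimax risk-neutral regret over fixed sets of $K$ actions in the unit ball of $\mathbb R^d$ is $\Theta(\min\{T,\sqrt{DT}\})$.*

*Proof.* For the upper bound, take $\omega=\rho=1$ and $\phi=0$, and run SPEC with $\hat\Gamma_\ell$ replaced by zero. The regret is at most $\mathbb E(U+V)$, and the bounds on these terms hold with $\Gamma$ replaced by zero.

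For the lower bound, take $\Gamma_0=0$ in the definition of $\varepsilon$, let $\theta=\varepsilon(u,1/2)$, and simulate plays with mean feedback. The gaps satisfy (3) with $\omega=1$. The argument above with $\gamma=0$ then gives $\mathbb E\sum_t\Delta_{A_t}\gtrsim\varepsilon T$. ∎

## 5. Application: Smart Order Routing

A trader allocates $S\ge2$ shares among $N\ge3$ venues. Let $p_j$ be the fraction sent to venue $j$, so that $\sum_jp_j=1$ and each $Sp_j$ is a nonnegative integer. We use the linear and quadratic features of Ji, Xu and Zhu, normalized as
$$a(p)=(p_1,\dots,p_N,p_1^2,\dots,p_N^2)/\sqrt2 .$$
This set can be exponentially large, but it is much easier than the worst set of its size.

**Theorem 4.** *For $T\ge\max\{T_0,N\}$, the minimax regret on this action set is $\Omega(N^{1/3}T^{2/3})$ and $O((N\log N)^{1/3}T^{2/3})$, uniformly in $S$.*

*Proof.* Let $\lambda=\lfloor S/2\rfloor/S\in[1/3,1/2]$. We use $2N$ test allocations: the $N$ single-venue allocations, and the splits $(\lambda,1-\lambda)$ over the pairs $(1,2),\dots,(1,N),(2,3)$.

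Every linear function of the features can be written as
$$g(p)=\sum_j\big(\alpha_jp_j-\alpha_j'p_j(1-p_j)\big).$$
Suppose that $|g|\le1$ on the test allocations. Then $|\alpha_j|\le1$, and $|\alpha'_i+\alpha'_j|\le9$ for each listed pair. The triangle on venues $1,2,3$ gives $|\alpha_1'|\le27/2$. Hence $|\alpha_j'|\le45/2$ for all $j$, and $|g|\le24$ on every allocation. These bounds on the coefficients also show that the test allocations form a basis.

Assume $T\ge N\log N$, since otherwise the upper bound is trivial. Probe each test allocation $m=\lceil(T/N)^{2/3}(\log N)^{1/3}\rceil$ times, interpolate $f$, and commit to a minimizer of the interpolant. By Proposition 2(1) and a union bound, the largest error has expectation $O(\sqrt{\log N/m})$. Proposition 1 gives
$$\mathcal R(T)\lesssim Nm+T\sqrt{\log N/m}+\sqrt T\lesssim(N\log N)^{1/3}T^{2/3}.$$

For the lower bound, give the quadratic features zero coefficients and let venue $N$ be the safe action. The allocations contain the standard basis of $\mathbb R^N$ and lie in its convex hull. By Case 1 of Section A.5, the argument of Section 4 applies with $\Gamma_0=2$ and with $N$ in place of $D$. The parameters remain admissible after multiplication by $\sqrt2$. ∎

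## 6. Conclusion

We have determined the minimax mean-variance regret of linear bandits up to constants that depend only on $\omega$ and $\rho$. One algorithm attains it and also has logarithmic instance-dependent regret. The results are statistical: we have not optimized constants or running time, and we report no experiments. Natural next questions are the optimal rate for each individual action set and whether the factor $(\log N)^{1/3}$ in Theorem 4 is needed.

## References

- Aras, E., Lee, K.-Y., Pananjady, A., Courtade, T. (2019). A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582.
- Auer, P., Ortner, R. (2010). UCB revisited. *Periodica Mathematica Hungarica* 61.
- Bhaskara, A., Mahabadi, S., Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
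- Even-Dar, E., Mannor, S., Mansour, Y. (2002). PAC bounds for multi-armed bandit and Markov decision processes. *COLT*.
- Han, T. S., Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39.
- Hazan, E., Karnin, Z. (2016). Volumetric spanners: an efficient exploration basis for learning. *JMLR* 17.
- Ji, J., Xu, R., Zhu, R. (2022). Risk-aware linear bandits: theory and applications in smart order routing. arXiv:2208.02389.
- Keskin, U., Luo, J., Majid, M., Radzihovsky, M. (2026). Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.
- Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lin, Y., Wang, Y., Zhou, E. (2022). Risk-averse contextual multi-armed bandit problem with linear payoffs. *Winter Simulation Conference*.
- Madan, V., Singh, M., Tantipongpipat, U., Xie, W. (2019). Combinatorial algorithms for optimal design. *COLT*.
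- Maiti, A., Xu, Y., Jamieson, K. (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
- Mueller, C., Weissler, F. (1982). Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.* 48.
- *Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity* (2026). arXiv:2612.11476.
- Sani, A., Lazaric, A., Munos, R. (2012). Risk-aversion in multi-armed bandits. *NeurIPS*.
- Saux, P., Maillard, O.-A. (2023). Risk-aware linear bandits with convex loss. *AISTATS*.
- Vakili, S., Zhao, Q. (2016). Risk-averse multi-armed bandit problems under mean-variance measure. arXiv:1604.05257.
- Wang, K. (2026). Arm elimination is optimal for linear bandits. arXiv:2612.23457.
- Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.

# Online Companion

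## A. Omitted Proofs

### A.1 Proof of Proposition 1

Let $\eta_t=X_t-\mu_{A_t}$, $Z=\sum_t\eta_t$ and $\bar\mu=T^{-1}\sum_t\mu_{A_t}$. Then
$$\sum_t(X_t-\bar X)^2=\sum_t(\mu_{A_t}-\bar\mu)^2+2\sum_t\mu_{A_t}\eta_t-2\bar\mu Z+\sum_t\eta_t^2-\frac{Z^2}T .$$
The $\eta_t$ are martingale differences, so
$$\mathcal R(T)-\mathbb E\,\mathcal C=\sigma_{a_*}^2-\frac{\mathbb EZ^2}T-2\mathbb E[(\bar\mu-\mu_{a_*})Z].$$
Both $\sigma_{a_*}^2$ and $\mathbb EZ^2/T$ lie in $[0,2\omega]$. Since $T(\bar\mu-\mu_{a_*})^2\le\sum_t\Gamma_{A_t,*}^2$, the Cauchy–Schwarz inequality finishes the proof. ∎

### A.2 Spanners and Proof of Proposition 2

**Existence of spanners.** If $|\mathcal B|\le2d$, take $\mathcal S=\mathcal B$. Otherwise work in the span of $\mathcal B$, which has dimension $r\le d$. Choose $\mathcal S$ of size $2d$ to maximize $\det\Sigma$, where $\Sigma=\sum_{b\in\mathcal S}bb^\top$.

Elements of $\mathcal S$ represent themselves. For $a\notin\mathcal S$, take $w_b=b^\top\Sigma^{-1}a$, so that $s:=\|w\|^2=a^\top\Sigma^{-1}a$. Exchanging $b$ for $a$ multiplies the determinant by $(1+s)(1-b^\top\Sigma^{-1}b)+w_b^2$, which is at most one. Summing over $b$ gives $(1+s)(2d-r)+s\le2d$. Hence $s\le1$.

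**Part 1.** The noise in a probe of $b$ is $\sigma_bG_2/\sqrt2$ for $\mu$, and $\sigma_b^2(G_1^2-1)-\rho\sigma_bG_2/\sqrt2$ for $f$. Here $G_1,G_2$ are independent standard normals. Let $\zeta\in\mathbb R^{\mathcal S}$ be the vector of averaged noises, so that $e(a)=\langle w(a),\zeta\rangle$.

We have $\sigma_b^2\le2\omega$, and $\log\mathbb Ee^{s(G_1^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$. So for $\|w\|\le1$ and $|\lambda|<1/c$,
$$\log\mathbb Ee^{\lambda\langle w,\zeta\rangle}\le\frac{v\lambda^2}{2(1-c|\lambda|)},\qquad v=\frac{8\omega^2+(1+\rho)^2\omega}m,\quad c=\frac{4\omega}m .$$
Such a variable exceeds $\sqrt{2vz}+cz$ in absolute value with probability at most $2e^{-z}$ (Boucheron, Lugosi and Massart 2013, Section 2.4). This threshold is at most $\beta(z,m)$. Integrating the tail gives the second moment.

**Part 2.** If $L=d$, use $\max_a|e(a)|\le\|\zeta\|$ and $\mathbb E\|\zeta\|^2\lesssim d/m$. Otherwise $K\le de^L$. Put $x=4\kappa^2L/m$. Since $m\ge L$, Part 1 gives $\Pr(e(a)^2>\lambda^2x)\le2e^{-\lambda L}$ for $\lambda\ge1$. Therefore
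$$\mathbb E(e(a)^2-x)_+\le x\int_1^\infty4\lambda e^{-\lambda L}\,d\lambda\le8xe^{-L}.$$
The bound $d\|e\|_{(d)}^2\le2dx+\sum_a(e(a)^2-x)_+$ now gives $\mathbb E\|e\|^2_{(d)}\le10x$.

**Part 3.** If $\log K\le d$, take a union bound over the actions. Otherwise take one over a $1/2$-net of the unit sphere in $\mathbb R^{\mathcal S}$, of size at most $5^{2d}\le e^{4d}$. The norm $\|\zeta\|$ is at most twice the largest value of $\langle w,\zeta\rangle$ on this net. ∎

### A.3 Proof of Proposition 3

Let $\lambda_r=\min_{\mathcal B_{r+1}}g-\min_{\mathcal B_r}g$. Let $b$ minimize $g$ on $\mathcal B_r$, and let $e$ be the error in stage $r$. If $\lambda_r>0$, then $b$ was dropped. In that case each of the $k_r$ retained actions satisfies
$$\lambda_r\le g(a)-g(b)\le|e(a)|+|e(b)|.\tag{5}$$
Squaring and averaging gives
$$\lambda_r^2\le2e(b)^2+\frac2{k_r}\sum_{a\in\mathcal B_{r+1}}e(a)^2 .$$
For $r=0$ we have $d\le k_0\le2d$, so Parts 1 and 2 of Proposition 2 give $\mathbb E\lambda_0^2\lesssim L/m$. For $r\ge1$, extend the sum to $\mathcal B_r$, which has at most $2k_r$ elements. Part 1 then gives $\mathbb E\lambda_r^2\lesssim2^{-r/4}/m$. Minkowski's inequality applied to $\sum_r\lambda_r$ proves the first claim.

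By Cauchy–Schwarz, a call to Estimate with spanner $\mathcal S$ and sample size $m'$ satisfies
$$\sum_t\psi(A_t)\le2m'\sqrt{d|\mathcal S|}\,\|\psi\|_{(d)}.$$
In stage $r$ of Select, $|\mathcal S|\le4d\,2^{-r}$ and $m'\le2\cdot2^{r/4}m$. The stage thus contributes $O(2^{-r/4}dm\|\psi\|_{(d)})$, and these bounds are summable. ∎

### A.4 Proof of Theorem 2

Gaps are bounded by a constant, so
$$1\lesssim\frac1\Delta\le H\le\frac{\Delta+\Gamma^2}{\Delta^2}.$$
The claim is therefore trivial for $T<D$. Assume $T\ge D$ and put $\Lambda=L+\log T$. Then $\min\{d,\log K\}\le\Lambda$. There are $O(\log T)$ phases and $O(\log^2T)$ calls to Estimate.

Apply Proposition 2(3) with $z=2\log T$ to every call. We obtain an event $G$ with $\Pr(G^c)\lesssim1/T$, on which a call with sample size $m$ has all errors $\lesssim\beta(\Lambda,m)$. On $G$, summing (5) over the stages gives $\delta_\ell\lesssim\beta(\Lambda,m_\ell)$.

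Let $r_\ell=C\sqrt{\Lambda/m_\ell}$ for a large enough constant $C$. Let $E_\ell$ be the event that phase $\ell$ is run, that $a_*\in\mathcal A_\ell$, and that every gap in $\mathcal A_\ell$ is at most $r_\ell$. This event is determined at the start of the phase.

On $G$, the first two conditions imply the third. For $\ell=0$ this holds because $r_0\ge C$. For $\ell\ge1$ it follows from (P3), the boundedness of the gaps, and the inequality $\min\{1,x+x^2\}\le2x$.

Define $c_\ell=\max\{\Delta_a+\Gamma_{a,*}^2:\Delta_a\le r_\ell\}$. On $E_\ell$, every $a\in\mathcal A_\ell$ satisfies $\Delta_a+(\mu_a-\mu_{\hat a_\tau})^2\le5c_\ell$. The last phase whose active set contains $a_*$ either removes $a_*$ or commits. Hence, on $G$,
$$\mathcal C\lesssim\sum_\ell\mathbf 1_{E_\ell}\Big(n_\ell c_\ell+Tc_\ell\mathbf 1\{a_*\text{ is removed in phase }\ell\}+T\delta_\ell\mathbf 1\{\tau=\ell\}\Big).$$

If $r_\ell<\Delta$, the $\ell$-th summand is zero. Otherwise, (P2) bounds the expectation of its middle term by $4n_\ell c_\ell$. For the last term, (P1) and Step 3 give
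$$\mathbb E\big[\mathbf 1_{E_\ell}T\delta_\ell\mathbf 1\{\tau=\ell\}\big]\lesssim\mathbb E\big[\mathbf 1_{E_\ell}n_\ell(\varepsilon_\ell+\hat\Gamma_\ell^2)\big]\lesssim n_\ell(\varepsilon_\ell+c_\ell),$$
where we used $\Gamma_\ell^2\le4c_\ell$ on $E_\ell$. Since $n_\ell=C^2d\Lambda/r_\ell^2$ and $\varepsilon_\ell\lesssim r_\ell$,
$$\mathbb E\,\mathcal C\lesssim1+d\Lambda\sum_\ell\Big(\frac{c_\ell}{r_\ell^2}+\frac1{r_\ell}\Big).$$
The sum runs over the $O(\log T)$ possible phases with $r_\ell\ge\Delta$. The bound $c_\ell\le r_\ell+\Gamma^2$ makes it $O((\Delta+\Gamma^2)/\Delta^2)$. The bound $c_\ell\le Hr_\ell^2$ makes it $O(H\log T)$.

Finally, $\Gamma_{a,*}^2\le H\Delta_a^2\lesssim H\Delta_a$. Proposition 1 then gives
$$\mathcal R(T)\lesssim\mathbb E\,\mathcal C+1+\sqrt{H\,\mathbb E\,\mathcal C}\lesssim\mathbb E\,\mathcal C+H. \qquad∎$$

### A.5 Proof of Proposition 4

Write $s=\epsilon\langle x,u\rangle$, so that $|s|\le1/2$. For either feedback, the Kullback–Leibler divergence between the laws of one observation under $u$ and under $0$ is at most $s^2$, in both directions. Let $L_0$ be a large absolute constant.

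**Case 1: $L<L_0$.** Let the $v_i$ be the standard basis of $\mathbb R^k$, and let $\nu$ be the point mass at zero. By convexity and the chain rule,
$$\mathrm{KL}\Big(P_0\,\Big\|\,\frac1k\sum_iP_{v_i}\Big)\le\frac{\epsilon^2}k\,\mathbb E_{P_0}\sum_t\|x_t\|^2\le\frac{n\epsilon^2}k .$$
Pinsker's inequality gives the claim whenever $n\epsilon^2\le k/8$. Since $D\le2L_0k$, any $c_0\le1/(16L_0)$ suffices.

**Case 2: $L\ge L_0$.** Let $\nu$ be uniform on the unit sphere. For $\|x\|\le1$, the even moments of $\langle x,u\rangle$ are at most those of $\mathcal N(0,1/k)$. Hence
$$\int e^{k\langle x,u\rangle^2/4}\,d\nu(u)\le\sqrt2.\tag{6}$$
Set $M=\min\{K-1,\lfloor e^{k/128}\rfloor\}$. For large $L_0$, we have $\log(M/k)\ge L/200$ and $\sqrt2Me^{-k/64}\le1/4$. The latter bound and (6) prove the first assertion for any unit vectors $v_i$.

Put $J=\log(M/k)/C_1$. The absolute constant $C_1$ is fixed in Step 1, and we then take $L_0\ge200C_1$, so that $J\ge1$. Since $Jk\ge D/(400C_1)$, it suffices to treat $n\epsilon^2\le Jk$. Let $R=220J^2$ and $B=e^{30J}$.

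**Step 1: Choosing the vectors.** Let $\mathcal F$ be the class of functions
$$F(u)=\alpha+\langle b,u\rangle+\sum_{j\ge2}\sum_t\alpha_{tj}\langle x_t,u\rangle^j,$$
where $(x_t)$ is any finite family in the unit ball and
$$|\alpha|\le R,\qquad\|b\|\le R\sqrt k,\qquad\sum_t|\alpha_{tj}|\le2^{-j}Rk\quad(j\ge2).$$
Draw $v_1,\dots,v_M$ independently from $\nu$, and let $\xi_1,\dots,\xi_M$ be independent random signs. For $j\ge2$, define
$$Z_j=\sup_{\|z_1\|,\dots,\|z_j\|\le1}\Big|\frac1M\sum_i\xi_i\prod_{l=1}^j\langle z_l,v_i\rangle\Big|.$$
By multilinearity, $Z_j$ is at most twice the maximum over a $1/(2j)$-net of the sphere in each argument. This leaves at most $(5j)^{jk}$ tuples.

For a fixed tuple, the summands are independent and centered. Each is bounded in absolute value by $(\langle z_1,v_i\rangle^2+\langle z_2,v_i\rangle^2)/2$, so by (6) it has subexponential norm $O(1/k)$. Bernstein's inequality, a union bound and $M\ge k$ give
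$$\mathbb EZ_j\lesssim\frac1k\left(\sqrt{\frac{jk\log(5j)}M}+\frac{jk\log(5j)}M\right)\lesssim\frac{j^2}{\sqrt{kM}} .$$
It follows that
$$\mathbb E\sup_{F\in\mathcal F}\frac1M\sum_i\xi_iF(v_i)\le\frac R{\sqrt M}+R\sqrt{\frac kM}+Rk\sum_{j\ge2}2^{-j}\mathbb EZ_j\lesssim R\sqrt{\frac kM}.$$

The function $\Psi(s)=\min\{e^s,B\}$ is $B$-Lipschitz. By symmetrization and the contraction principle (Ledoux and Talagrand 1991),
$$\mathbb E\sup_{F\in\mathcal F}\Big(\int\Psi(F)\,d\nu-\frac1M\sum_i\Psi(F(v_i))\Big)\le2B\,\mathbb E\sup_{F\in\mathcal F}\frac1M\sum_i\xi_iF(v_i)\lesssim J^2e^{30J-C_1J/2}.$$
The constants here are absolute. Choose $C_1$ so that the bound is at most $1/20$ for all $J\ge1$. The $v_i$ span $\mathbb R^k$ almost surely, so we can fix a spanning realization for which
$$\frac1M\sum_ie^{F(v_i)}\ge\int\min\{e^F,B\}\,d\nu-\frac1{20}\qquad\text{for all }F\in\mathcal F.\tag{7}$$
This choice does not depend on $\epsilon$ or on the strategy.

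**Step 2: Bounding the information.** Fix a strategy, and let $Q=\int P_u\,d\nu$. From now on, $u\sim\nu$ and the transcript $h$ is drawn from $P_u$. The posterior density of $u$ with respect to $\nu$ is $p_h(u)=\frac{dP_u}{dQ}(h)$. Explicitly,
$$\log p_h(u)=\alpha(h)+\sum_{t\le n}\lambda(y_t,\epsilon\langle x_t,u\rangle),\qquad\alpha=\log\frac{dP_0}{dQ},\tag{8}$$
where
$$\lambda(y,s)=\begin{cases}\frac12\sum_{j\ge1}(1/j-y^2)s^j&\text{for variance feedback,}\\ ys-s^2/2&\text{for mean feedback.}\end{cases}$$

The logarithmic Sobolev inequality on the sphere (Mueller and Weissler 1982) states that every smooth positive density $p$ satisfies
$$\int p\log p\,d\nu\le\frac1{2(k-1)}\int p\,\|\nabla\log p\|^2\,d\nu .$$
The spherical gradient is no longer than the Euclidean one. Given $u$, the Euclidean gradient of (8) is a sum of martingale differences. Each has conditional second moment at most $\epsilon^2/(2(1-s)^2)\le2\epsilon^2$ for variance feedback, and at most $\epsilon^2$ for mean feedback. Therefore
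$$\mathbb E\log p_h(u)\le\frac{n\epsilon^2}{k-1}\le2J.\tag{9}$$

Since $p\log(1/p)\le1$, we have $\mathbb E(\log p_h(u))_+\le2J+1$. Markov's inequality gives
$$\Pr(p_h(u)>B)\le1/10.\tag{10}$$
For each $h$, apply the entropy inequality $\int gp\,d\nu\le\int p\log p\,d\nu+\log\int e^g\,d\nu$ with $p=p_h$ and $g=k\langle x_t,u\rangle^2/4$. Together with (6) and (9), this gives
$$\mathbb E\langle x_t,u\rangle^2\le10J/k.\tag{11}$$

**Step 3: The log-posterior usually belongs to $\mathcal F$.** Expression (8) has the required form. We bound its coefficients.

- *Constant term.* We have $\mathbb E\alpha_+\le\mathbb Ee^\alpha=1$. By convexity, the chain rule and (11),
$$-\mathbb E\alpha=\mathrm{KL}(Q\|P_0)\le\epsilon^2\sum_t\mathbb E\langle x_t,u\rangle^2\le10J^2 .$$
So $\mathbb E|\alpha|\le12J^2$.
- *Linear term.* Here $b=\epsilon\sum_tg_tx_t$, where $g_t$ is $(1-y_t^2)/2$ or $y_t$ according to the feedback. Given $u$, the past and $x_t$, the variable $g_t$ has variance at most 2 and mean at most $\epsilon|\langle x_t,u\rangle|$ in absolute value. Separating the martingale part and using (11),
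$$\mathbb E\|b\|\le\epsilon\sqrt{2n}+n\epsilon^2\sqrt{10J/k}\le5J^2\sqrt k .$$
- *Higher terms.* Since $\epsilon\le1/2$, for every $j\ge2$ we have $\sum_t|\alpha_{tj}|\le2^{-j}Y$, where $Y=2\epsilon^2\sum_t(1+y_t^2)$. Moreover, $\mathbb EY\le5Jk$.

Three applications of Markov's inequality give
$$\Pr(\log p_h\notin\mathcal F)\le\frac{12+5+5}{220}=\frac1{10}.$$

**Step 4: Conclusion.** The mixture $M^{-1}\sum_iP_{v_i}$ has density $M^{-1}\sum_ip_h(v_i)$ with respect to $Q$. If $\log p_h\in\mathcal F$, then (7) and $\int p_h\,d\nu=1$ give
$$1-\frac1M\sum_ip_h(v_i)\le\frac1{20}+\int p_h\mathbf 1\{p_h>B\}\,d\nu .$$
The expectation of the last integral is the probability in (10). Hence the total variation distance satisfies
$$\mathbb E_Q\Big(1-\frac1M\sum_ip_h(v_i)\Big)_+\le\frac1{10}+\frac1{20}+\frac1{10}=\frac14. \qquad∎$$
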